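# Sharp Limits of Confidence-Based Multi-Class Positive and Unlabeled Learning with Biased Dictionaries in Linear Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far confidence scores can compensate for a biased dictionary in distantly supervised named entity recognition. Conf-MPU (Zhou et al., 2022) handles $k$ entity types with one score, the probability that a token is an entity. Its guarantee depends on the score's mean squared error $\epsilon$ through $\sqrt\epsilon$, and it assumes that matched tokens are representative of their type. We let them deviate by $\rho$ in total variation and determine the minimax excess risk. The setting is a linear softmax model with a fixed, sufficiently large weight bound, a regular feature density, an unlimited corpus, and known priors with distinct subset sums. Given the entity score and the best $m-1$ further scores for unions of types, chosen in advance, the risk is of order

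$$\min\left\{\rho^2,\ \epsilon^{1/(2\lceil k/m\rceil-1)}\right\}.$$

Thus one score improves the worst-case order only when $\epsilon\ll\rho^{4k-2}$, and an $O(\sqrt\epsilon)$ guarantee at fixed bias needs $k$ scores. We also determine how the rate depends on the separation between types.

## 1 Introduction

Distantly supervised named entity recognition (DS-NER) obtains training labels by matching text against a dictionary. Matched tokens are usually labeled correctly, but many entities go unmatched. The task is therefore often treated as positive and unlabeled (PU) learning.

Peng et al. (2019) train one binary PU classifier for each of the $k$ entity types. Zhou et al. (2022) propose a cheaper method, Conf-MPU. It estimates the single score $\lambda(x)=p(y>0\mid x)$ and uses it to train a multi-class classifier. Their error bound consists of a constant term, sampling terms, and a term of order $\sqrt\epsilon$, where $\epsilon$ is the mean squared error of the score.

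The score is meant to correct for unrepresentative unlabeled data. The analysis still assumes that labeled tokens of type $i$ are drawn from $p(x\mid y=i)$. Dictionaries need not satisfy this assumption, since they favor some names over others. The natural improvement would be a guarantee in which an accurate score corrects this bias too.

It is not obvious that the score can help, because it ignores types. We show that in a linear softmax model with generic known priors, the exact score determines the whole multi-class classifier. Recovery from an approximate score is very unstable, however, and we determine the instability up to constant factors.

Under the model of Section 2, we prove the following.

- For priors with distinct subset sums, the best $m$ scores give minimax excess risk of order $\min\{\rho^2,\epsilon^{1/(2s-1)}\}$. Here $\rho$ is the dictionary bias and $s=\lceil k/m\rceil$. The lower bound covers every learner and every fixed choice of scores that includes $\lambda$. Overlapping unions of types do no better than a balanced partition.
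- For that partition, with $m<k$ and fixed $\rho>0$, the risk drops from order $\epsilon^{1/(2s-1)}$ to order $\epsilon^{s/(2s-1)}$ when the separation between types grows by a constant factor around $\epsilon^{1/(4s-2)}$.
- If two different sets of types have equal total prior, even the exact score $\lambda$ gives no improvement in worst-case order.

## 2 Preliminaries

This section specifies the data model and the information given to the learner.

### 2.1 Linear Softmax Model

Let $k,d\ge2$ and $[k]=\{1,\dots,k\}$. Token features lie in $\mathcal X=[-1,1]^d$. Their density $p(x)$ is bounded above and below by positive constants, and $\mathbb E$ denotes expectation under it. Label $0$ means non-entity. The priors $\pi_0,\dots,\pi_k$ are positive, and $\pi_0>\max_{i\ge1}\pi_i$.

Write $\pi_S=\sum_{i\in S}\pi_i$. The priors are **generic** if the numbers $\pi_S$, $S\subseteq[k]$, are all different. This excludes only finitely many hyperplanes.

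The posterior is

$$\eta_i(x)=p(y=i\mid x)=\frac{e^{z_i(x)}}{\sum_{j=0}^k e^{z_j(x)}},\qquad z_0=0,\quad z_i(x)=\langle w_i,x\rangle+b_i .$$

The unknown weights $W=(w_1,\dots,w_k)$ satisfy $\|W\|:=\max_i\|w_i\|_2\le B$. The conditions $\mathbb E\eta_i=\pi_i$ determine the intercepts (Lemma 1). Throughout, $B\ge B_0$, a constant depending on $p$ and $\pi$ that is fixed in the Appendix. We call $W$ **$\Delta$-separated** if $\|w_i-w_j\|_2\ge\Delta$ for all distinct $i,j\in[k]$.

### 2.2 Biased Distant Labels

A token of type $i\ge1$ with features $x$ receives its label with an unknown probability $\mu_i(x)$. All other tokens stay unlabeled. The **coverage** of type $i$ is $\mathbb E[\mu_i\eta_i]/\pi_i$, assumed positive. The densities of labeled tokens and of all tokens of type $i$ are

$$q_i=\frac{\mu_i\eta_i\,p}{\mathbb E[\mu_i\eta_i]},\qquad p_{\mathrm P_i}=\frac{\eta_i\,p}{\pi_i}.$$

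The dictionary has **bias at most $\rho$** if $\mathrm{TV}(q_i,p_{\mathrm P_i})\le\rho$ for every $i$. Zhou et al. assume $\rho=0$.

### 2.3 Confidence Scores

For $S\subseteq[k]$, let $\lambda_S=\sum_{i\in S}\eta_i$. This is the posterior of the binary problem that separates $S$ from the other labels.

A **design** is a list $\mathcal S=(S_1,\dots,S_m)$ of nonempty subsets of $[k]$, with $1\le m\le k$ and $S_1=[k]$. It is fixed before the data are seen. The learner receives functions $\hat\lambda_1,\dots,\hat\lambda_m$ with

$$\mathbb E\,|\hat\lambda_j-\lambda_{S_j}|^2\le\epsilon .$$

Put $s=\lceil k/m\rceil$. A **balanced design** partitions $[k]$ into nonempty groups $G_1,\dots,G_m$ of size at most $s$ and takes $S_j=G_j$ for $j\ge2$. The score of $G_1$ is then available by subtraction. The case $m=1$ is the score of Conf-MPU. The case $m=k$ is equivalent to one-vs-all scores, up to a constant factor in $\epsilon$.

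### 2.4 Minimax Excess Risk

A classifier $f$ maps $\mathcal X$ to probability vectors over the labels. Its excess risk is

$$\mathcal E_W(f)=\mathbb E\Big[\max_i\eta_i-\sum_i f_i\eta_i\Big].$$

This is the excess zero-one risk. It is also $(k+1)/2$ times the excess risk for the mean absolute error loss used by Conf-MPU.

An **instance** consists of $\Delta$-separated weights, a dictionary of bias at most $\rho$, and scores of error at most $\epsilon$. Its **input** consists of the scores and the exact joint law of features and distant labels, which represents an unlimited corpus. The learner also knows $\pi,B,\rho,\epsilon$. It may be randomized and may output any classifier.

Let $\mathfrak M_{\mathcal S}(\rho,\epsilon,\Delta)$ be the infimum over learners of the worst-case expected excess risk. We take $\rho\in[0,1/2]$ and $\epsilon\in[0,1]$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k,d,p,\pi,B$.

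## 3 Methodology

We first explain what the scores reveal about types and what they conceal. We then state the bounds.

### 3.1 Recovering Types from Scores

For every $S\subseteq[k]$, unit vector $v$, and integer $l\ge0$,

$$\sum_{i\in S}\pi_i\langle v,w_i\rangle^l=\mathbb E\left[(1-\lambda)\;\partial_v^{\,l}\,\frac{\lambda_S}{1-\lambda}\right].\tag{1}$$

**Proof.** We have $1-\lambda=\eta_0$ and $\lambda_S/\eta_0=\sum_{i\in S}e^{z_i}$. Each derivative multiplies $e^{z_i}$ by $\langle v,w_i\rangle$. Finally, $\mathbb E[\eta_0e^{z_i}]=\mathbb E\eta_i=\pi_i$. ∎

The scores therefore give the moments of the measure that puts mass $\pi_i$ at $w_i$. The moments locate its atoms. With generic priors, the mass of each atom identifies the types located there.

All our upper bounds use the following **feasibility learner**. It chooses any $W'$, separated or not, that belongs to an instance with the given input. It returns a Bayes classifier $f_{W'}$ for $W'$.

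### 3.2 Insights into the Lower Bound

Take $k=2$ and $m=1$. Start the two types at a common weight vector and displace them along a line by $\delta\pi_2$ and $-\delta\pi_1$. Compare this model with its mirror image, in which both displacements change sign.

The prior-weighted first moment of the displacements is zero in both models, and the second moments agree by symmetry. The scores consequently differ by only $O(\delta^3)$. A dictionary with bias $O(\delta)$ can produce identical distant labels in the two models. Yet the decision boundary turns by an angle of order $\delta$, which costs excess risk of order $\delta^2$.

In general, reflection matches all even moments at no cost. Matching the odd moments below order $2s-1$ for all $m$ scores takes $m(s-1)\le k-1$ equations. These equations are odd in the $k$ displacements, so the Borsuk–Ulam theorem gives a nonzero solution for every design.

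### 3.3 Minimax Estimation Error Bounds

Define

$$\delta_*=\min\{\rho,\ \epsilon^{1/(4s-2)}\},\qquad\text{so that}\qquad \delta_*^2=\min\{\rho^2,\ \epsilon^{1/(2s-1)}\}.$$

**Theorem 1.** *In the setting of Section 2, suppose the priors are generic. Every design with $m$ scores satisfies*

$$\mathfrak M_{\mathcal S}(\rho,\epsilon,0)\gtrsim\min\left\{\rho^2,\ \epsilon^{1/(2\lceil k/m\rceil-1)}\right\}.$$

*For a balanced design, the feasibility learner attains this order. The lower bound remains true when the coverages are prescribed to be any numbers in $(0,1-\rho]$.*

The hard instances contain similar types. The next result says how much separation removes the difficulty.

**Theorem 2.** *In the setting of Section 2, suppose the priors are generic and the design is balanced. There are constants $c_1,\Delta_0>0$ and $C_1\ge1$ such that, for $0<\Delta\le\Delta_0$,*

$$\mathfrak M_{\mathcal S}(\rho,\epsilon,\Delta)\asymp
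\begin{cases}
\min\{\rho^2,\ \epsilon^{1/(2s-1)}\}, & \Delta\le c_1\delta_*,\\[3pt]
\min\{\rho^2,\ \epsilon/\Delta^{2s-2}\}, & \Delta\ge C_1\delta_* .
\end{cases}$$

*The feasibility learner attains both rates without knowing $\Delta$. The lower bound in the second case holds for every design with $m$ scores.*

Fix $\rho>0$ and let $\epsilon$ be small. The risk is of order $\epsilon^{1/(2s-1)}$ at $\Delta=c_1\delta_*$, and of order $\epsilon^{s/(2s-1)}$ at $\Delta=C_1\delta_*$. For $s\ge2$, a constant change in separation thus changes the risk by a power of $\epsilon$.

For the single score of Conf-MPU, we can also treat all the remaining priors.

**Theorem 3.** *In the setting of Section 2, let $m=1$ and suppose the priors are not generic. For every $\epsilon\in[0,1]$,*

$$\mathfrak M_{\mathcal S}(\rho,\epsilon,0)\asymp
\begin{cases}
\rho^2,&\text{if }\pi_1,\dots,\pi_k\text{ are distinct},\\
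\rho,&\text{otherwise}.
\end{cases}$$

The proofs are in the Appendix.

## 4 Consequences for DS-NER Classification

We now relate the bounds to Conf-MPU. The priors are generic in Sections 4.1 and 4.2.

### 4.1 Number of Classifiers

Taking $\epsilon=1$ allows uninformative scores, so the minimax risk without scores is of order $\rho^2$. The single score of Conf-MPU improves this order exactly when $\epsilon\ll\rho^{4k-2}$. One-vs-all scores improve it when $\epsilon\ll\rho^2$.

If $m<k$, then $s\ge2$. At any fixed positive bias, the risk is then at least of order $\epsilon^{1/3}$ as $\epsilon\to0$. Hence the bound of Zhou et al. cannot be strengthened to "sampling terms plus $O(\sqrt\epsilon)$" for biased dictionaries, whatever risk estimator or classifier is used in the second step.

### 4.2 Supervised Confidence Scores

Zhou et al. also experiment with scores trained on human labels. The lower bound applies to such supervision, so it does not rely on adversarial score errors.

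**Corollary 1.** *In Theorem 1, replace the scores by $n\ge1$ adaptive queries. Each query chooses $x\in\mathcal X$ and $j\le m$ and receives a fresh Bernoulli variable with mean $\lambda_{S_j}(x)$. Every learner has worst-case expected excess risk $\gtrsim\min\{\rho^2,n^{-1/(2s-1)}\}$.*

### 4.3 Priors

The CoNLL2003 priors reported by Zhou et al. are $0.0547$, $0.0407$, $0.0492$ and $0.0226$. They are generic and give the one-score rate $\min\{\rho^2,\epsilon^{1/7}\}$. The two reported BC5CDR priors are both $0.0601$. Taken as exact, they give the rate $\rho$ even for a perfect score. These numbers only illustrate the theorems, since the datasets need not follow our model.

### 4.4 Scope

The lower bounds extend to finite corpora and to any larger family of posteriors. A design that omits $\lambda$ can be completed by adding it, so the lower bound of Theorem 1 applies to it with $\min\{m+1,k\}$ in place of $m$.

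The upper bounds need the softmax model and an unlimited corpus, and we make no claim about computation. We do not track how the constants depend on $k$, $d$, or the gaps between subset sums.

## 5 Related Work

**PU Learning.** Hsieh et al. (2019) use a thresholded risk decomposition with a $\sqrt\epsilon$ error term for learning with biased negatives. Zhou et al. (2022) give the multi-class bound that we start from. Coudray et al. (2023) prove nearly minimax bounds under selection bias when the labeling probabilities of labeled examples are known. Mansouri and Ben-David (2025) bound the sample complexity under several kinds of shift. Kumagai et al. (2026) use confidence scores for AUC maximization with biased positives. The last three works have one positive class, so the recovery of types does not arise.

**Merged Labels.** Our designs are output codes in the sense of Dietterich and Bakiri (1995). Langford and Beygelzimer (2005) obtain a square-root regret bound from a number of binary problems linear in the number of classes. Without a model, convex surrogates need $k$ dimensions to be calibrated for $k+1$ classes (Ramaswamy and Agarwal, 2016). Fotakis et al. (2021) learn from coarse labels when the coarsening preserves information about the fine label distribution. That condition fails for $m<k$ scores. To our knowledge, sharp rates in this regime were not known.

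**Mixtures and Moments.** The exponent $2s-1$ is familiar from mixtures of $s$ components with unknown weights (Heinrich and Kahn, 2018; Wu and Yang, 2020). Lemma 8 adapts the moment comparison of Wu and Yang. Hardt and Price (2015) use the Borsuk–Ulam theorem to match moments of Gaussian mixtures. Known weights are studied by Manole and Ho (2020) for two components and by Hundrieser et al. (2025) for uniform weights.

The local bounds of Hundrieser et al. contain the amplification factor $\Delta^{-(s-1)}$ for atom locations, whereas unknown weights give $\Delta^{-(2s-2)}$ (Batenkov et al., 2021). Our problem combines the local behavior of known weights with the global exponent of unknown weights, which produces the jump in Theorem 2. Our contribution is the sharp classification risk, its optimization over all designs, and its dependence on bias and separation. We also use the standard margin argument for plug-in classifiers (Audibert and Tsybakov, 2007) and Le Cam's two-point method.

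## 6 Conclusion

In a linear softmax model with generic known priors, confidence scores can correct a biased dictionary even when they merge types. With $m$ scores chosen in advance, including the entity score, the best exponent of the score error is exactly $1/(2\lceil k/m\rceil-1)$. This quantifies the worst-case cost of replacing $k$ binary classifiers by one. Whether scores chosen adaptively can do better remains open.

## References

- J.-Y. Audibert and A. Tsybakov. 2007. Fast learning rates for plug-in classifiers. *Annals of Statistics*.
- D. Batenkov, G. Goldman, and Y. Yomdin. 2021. Super-resolution of near-colliding point sources. *Information and Inference*.
- O. Coudray, C. Keribin, P. Massart, and P. Pamphile. 2023. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR*.
- T. Dietterich and G. Bakiri. 1995. Solving multiclass learning problems via error-correcting output codes. *JAIR*.
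- D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. 2021. Efficient algorithms for learning from coarse labels. *COLT*.
- M. Hardt and E. Price. 2015. Tight bounds for learning a mixture of two Gaussians. *STOC*.
- P. Heinrich and J. Kahn. 2018. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*.
- Y.-G. Hsieh, G. Niu, and M. Sugiyama. 2019. Classification from positive, unlabeled and biased negative data. *ICML*.
- S. Hundrieser, T. Manole, D. Litskevich, and A. Munk. 2025. Local Poisson deconvolution for discrete signals. arXiv:2508.00824.
- A. Kumagai, T. Iwata, H. Takahashi, T. Nishiyama, K. Adachi, and Y. Fujiwara. 2026. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928.
- J. Langford and A. Beygelzimer. 2005. Sensitive error correcting output codes. *COLT*.
- T. Manole and N. Ho. 2020. Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.
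- F. Mansouri and S. Ben-David. 2025. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.
- M. Peng, X. Xing, Q. Zhang, J. Fu, and X. Huang. 2019. Distantly supervised named entity recognition using positive-unlabeled learning. *ACL*.
- H. Ramaswamy and S. Agarwal. 2016. Convex calibration dimension for multiclass loss matrices. *JMLR*.
- Y. Wu and P. Yang. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.
- K. Zhou, Y. Li, and Q. Li. 2022. Distantly supervised named entity recognition via confidence-based multi-class positive and unlabeled learning. *ACL*. arXiv:2204.09589.

# Appendix

## A Proof of Theorem 1

We first control the intercepts. We then prove the lower bound (Lemmas 2–4) and the upper bound (Lemmas 5–8). Primed quantities refer to a second model, and $c$ denotes a positive constant that may change between occurrences.

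**Lemma 1.** *For each $W$ there is a unique $b(W)$ that gives the priors $\pi$. The map $b(\cdot)$ is Lipschitz on $\{\|W\|\le B\}$. Moreover, uniformly over such $W$ and over $b$ in any fixed bounded set,*

$$\|b-b(W)\|\lesssim\max_i\big|\mathbb E\eta_i^{W,b}-\pi_i\big|.$$

*Proof of Lemma 1.* Put $b_0=0$ and

$$F_W(b)=\mathbb E\log\sum_{j=0}^ke^{z_j}-\sum_{j=0}^k\pi_jb_j .$$

Its gradient is $(\mathbb E\eta_i^{W,b}-\pi_i)_{i\in[k]}$. Its Hessian has quadratic form $a\mapsto\mathbb E\,\mathrm{Var}_{y\sim\eta(x)}(a_y)$, with $a_0=0$, and is positive definite. Also,

$$F_W(b)\ge\max_jb_j-\sum_j\pi_jb_j-B\sqrt d\ \ge\ (\min_j\pi_j)\|b\|_\infty-B\sqrt d .$$

So $F_W$ has a unique critical point $b(W)$, which is smooth in $W$ by the implicit function theorem. On compact sets of $(W,b)$, the Hessian is bounded below by a positive multiple of the identity. This gives the last claim. ∎

It follows that, uniformly over the model,

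$$|z_i|\lesssim1,\qquad \eta_i\ge c,\qquad \|z_i-z_i'\|_\infty+\|\eta_i-\eta_i'\|_\infty\lesssim\|W-W'\|.\tag{2}$$

### A.1 Lower Bound

For a nonempty $T\subseteq[k]$ and $u\in[-1,1]^k$, define $W(u)$ by

$$w_i(u)=(\beta\,\mathbf 1\{i\in T\},\ u_i,\ 0,\dots,0).$$

To choose $\beta$, consider $u=0$. Labels with equal weight vectors have proportional posteriors, so

$$\eta_i=\frac{\pi_i}{\pi_T}\lambda_T\quad(i\in T),\qquad \eta_i=\frac{\pi_i}{1-\pi_T}(1-\lambda_T)\quad(i\notin T,\text{ including }i=0).\tag{3}$$

Here $\lambda_T=\sigma(\beta(x_1-a_\beta))$, where $\sigma$ is the logistic function and $a_\beta$ is determined by $\mathbb E\lambda_T=\pi_T$.

The function $a\mapsto\mathbb E\sigma(\beta(x_1-a))$ is decreasing and tends pointwise to $\Pr(x_1>a)$ as $\beta\to\infty$. Hence $a_\beta$ tends to the unique $a\in(-1,1)$ with $\Pr(x_1>a)=\pi_T$. For $i\in T$, (3) gives

$$z_i=\beta(x_1-a_\beta)+\log\frac{\pi_i(1-\pi_T)}{\pi_0\pi_T}.$$

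We can therefore fix $\beta\ge1$ so that, for every $T$ and every $i\in T$, this function vanishes at some $x_1\in(-1,1)$. Set $B_0=\beta+1$.

Let $\delta_0\in(0,1]$ be a sufficiently small constant. Call $(u,u')$ a **$T$-pair** if both vectors lie in $[-\delta_0,\delta_0]^k$ and they agree outside $T$. Define

$$D(u,u')=\max_{j\le m}\ \sup_\phi\Big|\sum_{i\in S_j}\pi_i\big(\phi(u_i)-\phi(u_i')\big)\Big| .$$

The supremum is over smooth $\phi$ on $[-1,1]$ whose derivatives of orders $0,\dots,2k$ are at most $1$ in absolute value. The next lemma shows that $D$ controls the scores, even though the intercepts must change to preserve the priors.

**Lemma 2.** *For every $T$-pair, $\max_j\|\lambda_{S_j}-\lambda'_{S_j}\|_\infty\lesssim D(u,u')$.*

*Proof of Lemma 2.* Write $D=D(u,u')$. With $\eta_0$ taken from $W(u)$, let

$$K(r,x)=\frac{e^{\beta x_1+rx_2}}{\mathbb E[\eta_0\,e^{\beta x_1+rx_2}]},\qquad |r|\le1 .$$

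By (2), the denominator is bounded below. Thus the derivatives of $K$ in $r$ up to order $2k$ are uniformly bounded. Since $\mathbb E[\eta_0e^{z_i}]=\pi_i$, we have $e^{z_i(x)}=\pi_iK(u_i,x)$ for $i\in T$.

Define an auxiliary softmax model by $e^{\tilde z_i(x)}=\pi_iK(u_i',x)$ for $i\in T$ and $\tilde z_i=z_i$ otherwise. It has weights $W(u')$ and bounded intercepts $\tilde b$. It also satisfies $\mathbb E[\eta_0e^{\tilde z_i}]=\pi_i$ for all $i$. By the definition of $D$,

$$\Big\|\sum_{i\in S_j}(e^{z_i}-e^{\tilde z_i})\Big\|_\infty\lesssim D\qquad(j\le m).$$

Because $S_1=[k]$, the case $j=1$ bounds $1/\eta_0-1/\tilde\eta_0$. Hence $\|\eta_0-\tilde\eta_0\|_\infty\lesssim D$. Since $\lambda_{S_j}=\eta_0\sum_{i\in S_j}e^{z_i}$, we obtain $\|\lambda_{S_j}-\tilde\lambda_{S_j}\|_\infty\lesssim D$.

We also obtain $\mathbb E\tilde\eta_i=\mathbb E[\tilde\eta_0e^{\tilde z_i}]=\pi_i+O(D)$. Lemma 1 gives $\|\tilde b-b(W(u'))\|\lesssim D$, and therefore $\|\tilde\lambda_{S_j}-\lambda'_{S_j}\|_\infty\lesssim D$. ∎

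**Lemma 3.** *There is a constant $c_0>0$ with the following property. Suppose a $T$-pair satisfies*

$$\|u-u'\|_\infty\le c_0\rho,\qquad D(u,u')\le c_0\sqrt\epsilon .\tag{4}$$

*Then $W(u)$ and $W(u')$ belong to instances with the same input. The coverages can be any given $\gamma_i\in(0,1-\rho]$.*

*Proof of Lemma 3.* Supply $\hat\lambda_j=\lambda_{S_j}$ in both instances. For small $c_0$, Lemma 2 shows that the error is at most $\epsilon$ in both.

Let $g_i=\min(\eta_i,\eta_i')$. By (2), a small $c_0$ ensures $g_i\ge(1-\rho)\eta_i$, so $\mathbb Eg_i\ge(1-\rho)\pi_i$. Set

$$\mu_i=\frac{\gamma_i\pi_i}{\mathbb Eg_i}\cdot\frac{g_i}{\eta_i},\qquad \mu_i'=\frac{\gamma_i\pi_i}{\mathbb Eg_i}\cdot\frac{g_i}{\eta_i'} .$$

Both functions take values in $[0,1]$ and have coverage $\gamma_i$. Since $\mu_i\eta_i=\mu_i'\eta_i'$, the laws of the distantly labeled data coincide.

The common labeled density is $q_i=g_ip/\mathbb Eg_i$. Both $p_{\mathrm P_i}$ and $p'_{\mathrm P_i}$ are at least $g_ip/\pi_i\ge(1-\rho)q_i$. Both biases are therefore at most $\rho$. ∎

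**Lemma 4.** *Suppose $T$ has a unique type $i_*$ of largest prior. For every $T$-pair and every classifier $f$,*

$$\mathcal E_{W(u)}(f)+\mathcal E_{W(u')}(f)\gtrsim(u_{i_*}-u'_{i_*})^2 .$$

*Proof of Lemma 4.* Call $\max_j\eta_j(x)-\eta_i(x)$ the regret of label $i$ at $x$. At $u=0$, by (2), (3) and $\pi_0>\max_{i\ge1}\pi_i$, every label other than $0$ and $i_*$ has regret at least $c$ everywhere. For small $\delta_0$, this persists in both models by (2).

Write $z_{i_*}=\beta(x_1-\theta(x_2))$, where $\theta$ is affine with slope $-u_{i_*}/\beta$. Define $\theta'$ in the same way. By the choice of $\beta$, both map $[-1,1]$ into $(-1,1)$ when $\delta_0$ is small.

Let $h=|u_{i_*}-u'_{i_*}|$, which we may assume is positive. Then $|\theta-\theta'|\ge h/(2\beta)$ for $x_2$ outside an interval of length $1$. For each such $x_2$, take $x_1$ in the middle half of the segment between $\theta(x_2)$ and $\theta'(x_2)$. The resulting region has probability $\gtrsim h$.

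On this region, $z_{i_*}$ and $z'_{i_*}$ have opposite signs and absolute values at least $h/8$. Since $\eta_{i_*}-\eta_0=\eta_0(e^{z_{i_*}}-1)$, each of the labels $0$ and $i_*$ has regret $\gtrsim h$ in one of the models. So does every other label. Averaging over $f(x)$ and integrating proves the claim. ∎

A learner has the same output distribution on two instances with the same input. Thus, if the priors are distinct, a $T$-pair satisfies (4), and both models are $\Delta$-separated, then

$$\mathfrak M_{\mathcal S}(\rho,\epsilon,\Delta)\gtrsim(u_{i_*}-u'_{i_*})^2 .\tag{5}$$

We now construct the pair. The Borsuk–Ulam theorem states that a continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^N$ has a zero whenever $N\le k-1$. Since $m(s-1)\le k-1$, there is a unit vector $t$ with

$$\sum_{i\in S_j}\pi_it_i^{\,l}=0\qquad(j\le m;\ \ l=1,3,\dots,2s-3).\tag{6}$$

For $s=1$ there are no equations. There are finitely many designs, so we can fix one $t$ for each and treat its coordinates as constants.

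Let $T=\{i:t_i\ne0\}$, $u=\delta t$ and $u'=-\delta t$. Taylor's theorem gives

$$\phi(\delta t_i)-\phi(-\delta t_i)=2\sum_{\substack{l\le2s-3\\ l\text{ odd}}}\frac{\phi^{(l)}(0)}{l!}\,\delta^lt_i^{\,l}+O(\delta^{2s-1}).$$

Together with (6), this yields

$$D(u,u')\lesssim\delta^{2s-1}.\tag{7}$$

Take $\delta=c\delta_*$ with $c$ small. Then $(u,u')$ is a $T$-pair satisfying (4). Generic priors are distinct, and $t_{i_*}\ne0$ by the definition of $T$. So (5) gives $\mathfrak M_{\mathcal S}(\rho,\epsilon,0)\gtrsim\delta_*^2$.

### A.2 Upper Bound

Let $W$ be the true weights and $W'$ those chosen by the feasibility learner. Put $h=\|W-W'\|$.

**Lemma 5.** *We always have $\mathcal E_W(f_{W'})\lesssim h$. If the priors are distinct, then $\mathcal E_W(f_{W'})\lesssim h^2$.*

*Proof of Lemma 5.* Suppose that at $x$, label $i$ is optimal for $W$ and $f_{W'}$ chooses $j\ne i$. By (2), $0\le z_i-z_j\lesssim h$. The regret is $\eta_i(1-e^{z_j-z_i})\le z_i-z_j$, which proves the first claim.

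For the second, it suffices to show that $\Pr(|z_i-z_j|\le r)\lesssim r$ for all $i\ne j$ and $r\ge0$. Let $\kappa=\min_{i\ne j}|\log(\pi_i/\pi_j)|>0$. The identity $\pi_i=\mathbb E[\eta_je^{z_i-z_j}]$ implies $\|z_i-z_j\|_\infty\ge\kappa$.

If $r\le\kappa/2$ and the event is nonempty, the affine function $z_i-z_j$ has gradient norm at least $\kappa/(4\sqrt d)$. The event then lies in a slab of width $O(r)$. For $r>\kappa/2$ the estimate is trivial. ∎

**Lemma 6.** *We have $h\lesssim\rho$.*

*Proof of Lemma 6.* The input determines $q_i$, so $\mathrm{TV}(p_{\mathrm P_i},p'_{\mathrm P_i})\le2\rho$. Hence $\mathbb E|\eta_i-\eta_i'|\lesssim\rho$ for $i\ge1$, and by summation also for $i=0$. Since $z_i=\log(\eta_i/\eta_0)$, (2) gives $\mathbb E|z_i-z_i'|\lesssim\rho$. All norms on the space of affine functions are equivalent, so $\|w_i-w_i'\|_2\lesssim\rho$. ∎

We next prove a stable form of (1).

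**Lemma 7.** *For a balanced design, every group $G$, unit vector $v$, and $0\le l\le2k$ satisfy*

$$\Big|\sum_{i\in G}\pi_i\big(\langle v,w_i\rangle^l-\langle v,w_i'\rangle^l\big)\Big|\lesssim\sqrt\epsilon .$$

*Proof of Lemma 7.* We first claim that every function $\psi(r)=\sum_{j=1}^{2k}a_je^{\alpha_jr}$ with real coefficients and $\alpha_j\in[-B,B]$ satisfies

$$\max_{l\le2k}\ \sup_{|r|\le2}|\psi^{(l)}(r)|^2\lesssim\int_{-1}^1\psi^2 .\tag{8}$$

Consider all solutions of $\prod_j(\partial_r-\alpha_j)\psi=0$, which include these functions. Normalize a nonzero solution so that $(\psi(0),\dots,\psi^{(2k-1)}(0))$ is a unit vector. Both sides of (8) depend continuously on this vector and on $\alpha\in[-B,B]^{2k}$, and the right side is positive. Compactness proves (8).

Both models are within $\sqrt\epsilon$ of the given scores. Thus $\eta_0-\eta_0'$ and $\lambda_G-\lambda_G'$ have $L^2(\mathcal X)$ norm $O(\sqrt\epsilon)$. By (2), so does

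$$g=\frac{\lambda_G}{\eta_0}-\frac{\lambda_G'}{\eta_0'}=\sum_{i\in G}(e^{z_i}-e^{z_i'}).$$

The last expression defines $g$ on all of $\mathbb R^d$. Applying (8) to one coordinate at a time gives $\sup_{[-2,2]^d}|g|\lesssim\sqrt\epsilon$. Applying it to $r\mapsto g(x+rv)$ then gives $\sup_{\mathcal X}|\partial_v^lg|\lesssim\sqrt\epsilon$. Finally,

$$\mathbb E[\eta_0\,\partial_v^lg]=\sum_{i\in G}\Big(\pi_i\langle v,w_i\rangle^l-\mathbb E[\eta_0e^{z_i'}]\,\langle v,w_i'\rangle^l\Big),$$

and $\mathbb E[\eta_0e^{z_i'}]=\mathbb E[\eta_0'e^{z_i'}]+O(\sqrt\epsilon)=\pi_i+O(\sqrt\epsilon)$. ∎

**Lemma 8.** *Suppose the design is balanced and the priors are generic. Then $h^{2s-1}\lesssim\sqrt\epsilon$. Moreover, there is a constant $c_2>0$ such that, if $W$ is $\Delta$-separated, $0<\Delta\le1$ and $h\le c_2\Delta$, then $h\Delta^{s-1}\lesssim\sqrt\epsilon$.*

*Proof of Lemma 8.* Assume $h>0$. Choose a unit vector $v$ with $|\langle v,\omega\rangle|\ge c_3\|\omega\|_2$ for all vectors $\omega$ of the form $w_i-w_i'$ or $w_i-w_j$. For small $c_3=c_3(k,d)$, a uniformly random $v$ has this property with positive probability, by a union bound.

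Let $i_0$ satisfy $\|w_{i_0}-w'_{i_0}\|_2=h$, and let $G$ be its group. Put $a_i=\langle v,w_i\rangle$, $a_i'=\langle v,w_i'\rangle$, and

$$H(r)=\sum_{i\in G}\pi_i\big(\mathbf 1\{a_i\le r\}-\mathbf 1\{a_i'\le r\}\big).$$

The open interval $I$ between $a_{i_0}$ and $a'_{i_0}$ has length at least $c_3h$. For $r\in I$, the sets $\{i\in G:a_i\le r\}$ and $\{i\in G:a_i'\le r\}$ differ. Genericity therefore gives $|H|\ge c$ on $I$.

Let $Q(r)=\pm\prod_{j=1}^N(r-r_j)$, with $N\le2s-2$ and $|r_j|\le B$, and let $P$ be an antiderivative of $Q$. By Lemma 7,

$$\Big|\int QH\Big|=\Big|\sum_{i\in G}\pi_i\big(P(a_i')-P(a_i)\big)\Big|\lesssim\sqrt\epsilon .\tag{9}$$

The step function $H$ has compact support and at most $2s$ jumps, so it changes sign at most $2s-2$ times. Choose $Q$ with one root at each sign change and with $QH\ge0$. At least half of $I$ is at distance at least $|I|/(8s)$ from all the roots. Since $h\le2B$,

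$$\int QH\gtrsim h^{N+1}\gtrsim h^{2s-1}.$$

With (9), this proves the first claim.

For the second, set $c_2=c_3/4$. The points $a_i$ are at least $c_3\Delta$ apart, while $|a_i-a_i'|\le c_3\Delta/4$. Thus the intervals between $a_i$ and $a_i'$, $i\in G$, are disjoint. The function $H$ has constant sign on each and vanishes elsewhere.

We can now obtain $QH\ge0$ with at most $s-1$ roots, placed at midpoints between consecutive $a_i$, $i\in G$. Each root is at distance at least $c_3\Delta/4$ from $I$. Hence $\int QH\gtrsim h\Delta^{s-1}$, and (9) proves the claim. ∎

Lemmas 6 and 8 give $h\lesssim\delta_*$. Lemma 5 then gives excess risk $O(\delta_*^2)$, which completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

**Upper bounds.** The first follows from Theorem 1. For the second, recall that $h\lesssim\delta_*$. If $C_1$ is large, $\Delta\ge C_1\delta_*$ implies $h\le c_2\Delta$. Taking $\Delta_0\le1$, Lemmas 6 and 8 give

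$$h\lesssim h_*:=\min\{\rho,\ \sqrt\epsilon/\Delta^{s-1}\}.$$

Lemma 5 bounds the excess risk by $O(h_*^2)$.

**Lower bound for $\Delta\le c_1\delta_*$.** Let $T$ be a group of size $s$. The Borsuk–Ulam theorem gives a unit vector $t\in\mathbb R^T$ with $\sum_{i\in T}\pi_it_i^l=0$ for odd $l\le2s-3$.

We claim that the $2s$ numbers $\pm t_i$ are distinct. Let $\nu$ be the signed measure that, for each $i\in T$, adds mass $\pi_i$ at $t_i$ and mass $-\pi_i$ at $-t_i$. It annihilates all polynomials of degree at most $2s-2$. It is nonzero, because genericity gives

$$\nu((0,\infty))=\pi_{\{i:t_i>0\}}-\pi_{\{i:t_i<0\}}\ne0 .$$

If $\nu$ had at most $2s-1$ atoms, a Lagrange polynomial of degree at most $2s-2$ would isolate one of them. This is impossible, and the claim follows.

Set $u_i=\delta t_i=-u_i'$ for $i\in T$, and $u_i=u_i'=\delta i/k$ otherwise. Each $S_j$ either contains $T$ or is disjoint from it, so (7) holds. By the claim and $\beta\ge1$, both models are $c\delta$-separated, and $t_{i_*}\ne0$.

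Take $\delta$ to be a small constant multiple of $\delta_*$, so that (4) holds. For small $c_1$, both models are $\Delta$-separated. Then (5) gives a lower bound of order $\delta_*^2$.

**Lower bound for $\Delta\ge C_1\delta_*$.** Let the design be arbitrary. On the open set $\Omega=\{t\in\mathbb R^k:|t_i-t_j|>1\text{ for }i\ne j\}$, define

$$\Phi(t)=\Big(\sum_{i\in S_j}\pi_it_i^{\,l}\Big)_{j\le m,\ 1\le l\le s-1}.$$

Its derivative has rank at most $m(s-1)\le k-1$. Near a point of maximal rank, the rank is constant. The constant rank theorem gives a smooth curve $t(\xi)$ in $\Omega$, defined on an open interval, along which $\Phi$ is constant and $\dot t\ne0$. For $s=1$, any such curve with $\dot t\ne0$ will do.

Move the origin of $\xi$ to a point where the support of $\dot t$ has largest size, and call this support $T$. By continuity and maximality, the support equals $T$ on some interval $[0,\xi_0]$. On that interval, $|\dot t_i|\ge c$ for $i\in T$, and $t_i$ is constant for $i\notin T$. Fix one such curve for each design.

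Set $u=\Delta t(0)$ and $u'=\Delta t(\xi)$, where $0\le\xi\le\xi_0$. For small $\Delta_0$, this is a $T$-pair. Both models are $\Delta$-separated, and

$$|u_{i_*}-u'_{i_*}|\asymp\|u-u'\|_\infty\asymp\xi\Delta .$$

Constancy of $\Phi$ gives $\sum_{i\in S_j}\pi_i\dot t_it_i^l=0$ for $0\le l\le s-2$. Expanding $\phi'$ at zero, we obtain

$$\frac{d}{d\xi}\sum_{i\in S_j}\pi_i\phi(\Delta t_i)=\Delta\sum_{i\in S_j}\pi_i\dot t_i\,\phi'(\Delta t_i)=O(\Delta^s).$$

Hence $D(u,u')\lesssim\xi\Delta^s$.

Since $\Delta\ge\delta_*$, either $\rho\le\Delta$ or $\sqrt\epsilon\le\Delta^{2s-1}$. In both cases $h_*\le\Delta$. We may therefore take $\xi=ch_*/\Delta\le\xi_0$. For small $c$, (4) holds, and (5) gives a lower bound of order $h_*^2$. ∎

## C Proof of Theorem 3

Both upper bounds follow from Lemmas 5 and 6, which do not require genericity.

For the lower bounds, choose disjoint nonempty sets $I,J\subseteq[k]$ with $\pi_I=\pi_J$. They are obtained by removing the intersection from two different sets with equal sums. Let $T=I\cup J$, $u=\delta(\mathbf 1_I-\mathbf 1_J)$ and $u'=-u$. Since $m=1$, we have $D(u,u')=0$. Lemma 3 applies with $\delta=c\rho$ for every $\epsilon\ge0$. If the priors are distinct, (5) gives a lower bound of order $\rho^2$.

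If $\pi_i=\pi_j$ for some $i\ne j$, take $I=\{i\}$ and $J=\{j\}$. By the uniqueness in Lemma 1, the second model is the first with labels $i$ and $j$ exchanged.

By the choice of $\beta$, (2) and (3), there is a fixed slab $\{x_1\ge1-c\}$ on which all other labels have regret bounded below by a positive constant in both models, once $\delta$ is small. The difference $z_i-z_j$ equals $2\delta x_2$ plus a constant. So $|z_i-z_j|\ge\delta$ for $x_2$ outside an interval of length $1$.

On the resulting part of the slab, the regrets of label $i$ in the two models sum to $|\eta_i-\eta_j|\gtrsim\delta$. The same holds for label $j$. This region has probability bounded below by a constant. Every $f$ therefore satisfies $\mathcal E_{W(u)}(f)+\mathcal E_{W(u')}(f)\gtrsim\delta$, which gives a lower bound of order $\rho$. ∎

## D Proof of Corollary 1

Use the pair from Section A.1 with $\delta=c\min\{\rho,n^{-1/(4s-2)}\}$, and the dictionaries from Lemma 3. The laws of the distantly labeled data coincide.

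By Lemma 2 and (7), the means of any query differ by $O(\delta^{2s-1})$ between the two models. By (2), they are bounded away from $0$ and $1$. Each query thus contributes $O(\delta^{4s-2})$ to the Kullback–Leibler divergence. For small $c$, the chain rule and Pinsker's inequality show that the two laws of the learner's output are within total variation $1/2$.

The two expected excess risks therefore sum to at least

$$\tfrac12\inf_f\big[\mathcal E_{W(u)}(f)+\mathcal E_{W(u')}(f)\big]\gtrsim\delta^2,$$

by Lemma 4. ∎
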